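# Two Real Weights Exactly Replace Any Countable Set of Weights in Polynomial-Time Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a set $W$ of real numbers, let $\mathcal N(W)$ be the class of languages decided in polynomial time by recurrent networks with saturated-linear activation, binary input and output, and weights in $\mathbb Q\cup W$. We ask how few real numbers generate exactly this class. We prove that two always suffice when $W$ is countable, and that one need not. The two numbers can be chosen so that each of them alone generates only P. The classes so obtained are precisely the intersections $\mathrm P(T_1)\cap \mathrm P(T_2)$ for tally sets $T_1,T_2$. They include BPP and the recursive part of P/poly, and the latter is not generated by any single real number.

**Index Terms—** Analog computation, neural networks, nonuniform complexity, plane continua, tally sets.

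## I. INTRODUCTION

An analog recurrent neural network is a fixed, finite collection of processors joined by connections with real weights. In polynomial time, such networks decide the class P if the weights are rational, and P/poly if they are arbitrary [13], [14].

Balcázar, Gavaldà, and Siegelmann [2] described classes between these extremes in terms of the Kolmogorov complexity of the weights. Their main simulation interleaves the binary expansions of the weights into one sequence, and it is stated for sets of sequences that are closed under this *mixing*. The mixed sequence can be stored in a Cantor set, where a network can read it. Later refinements of their hierarchy therefore work with a single weight from that Cantor set [5].

Mixing shows that each language of $\mathcal N(W)$ can be decided with one irrational weight. It does not show that the new weight decides nothing more than the old ones. A network depends continuously on its weights and cannot in general read their binary digits, so recoding them may add power. This suggests the following question.

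*How many real numbers are needed to generate exactly the class $\mathcal N(W)$?*

Finitely many numbers generate a countable class, so we take $W$ to be countable. We prove that the answer is two in the worst case. For every countable $W$ there are reals $v_1,v_2$ with
$$\mathcal N(v_1,v_2)=\mathcal N(W),\qquad \mathcal N(v_1)=\mathcal N(v_2)=\mathrm P .$$
The construction of the pair is not effective. As an example, all the recursive reals together generate $\mathrm{P/poly}\cap\mathrm{REC}$ [2, Cor. 5.4]. Two reals generate this class exactly, and we show that no single real does. We also find a single real whose class is not generated by any weight in the Cantor set. Hence the gain in power caused by recoding is sometimes unavoidable.

Previous work might suggest an infinite hierarchy instead. Ko [8] studied polynomial-time reducibilities between reals. Kihara [7] studied the truth-table reducibility of McNicholl and Rute between points of metric spaces. By [7, Cor. 2.7], for every $k$ some point of $\mathbb R^{k+1}$ is truth-table equivalent to no point of $\mathbb R^k$. Our result shows that the languages decided in polynomial time detect dimension only up to two. Without time bounds, Miller [11] determined the classes of sets computable from a point of the Hilbert cube. In that setting a finite tuple of reals is always equivalent to one set. The analog neuron hierarchy [15] counts processors rather than irrational weights.

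Our proof uses the fact that a computation that is valid on a connected set of weights decides the same language on all of it. We construct nested connected sets in the plane whose points decide more and more of the desired languages. Several ingredients are borrowed:

- nested folded chains, from continuum theory [4];
- the evaluation of formulas by planar series-parallel connectivity (see [6]);
- Spector's method of exact pairs [16];
- the removal of digit-extraction errors by shifted copies and a median, as in [10].

The main new step is Theorem 5.3, which lays out the connected sets so that they can be both read and located in polynomial time.

### A. Organization of the Paper

Sections II and III contain preliminaries. Section IV passes from sets of weights to pairs of tally oracles. Section V gives the construction in the plane, and Section VI uses it to prove that two weights suffice. Section VII treats a single weight and concludes with the hierarchy theorem.

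## II. PRELIMINARIES: TALLY SETS, CIRCUITS, AND FORMULAS

A tally set is a subset of $\{0\}^*$, and $\chi_T$ is its characteristic sequence. We write $\mathrm P(A)$ for the class of languages decidable in polynomial time with oracle $A$, and REC for the recursive languages. For an integer $j\ge1$, let $\nu(j)$ be the exponent of $2$ in $j$. Thus $\nu(j)<j$, and the integers with $\nu(j)=i$ occur at intervals of $2^{i+1}$.

An *$n$-circuit for $L$* is a Boolean circuit with $n+1$ inputs that accepts exactly the words $x10^{n-|x|}$ with $x\in L$ and $|x|\le n$. Circuits are coded by binary words in a standard way. A code is at least as long as the number of inputs and can be padded to any greater length. If $T$ is tally and $L\in\mathrm P(T)$, then an $n$-circuit for $L$ can be computed from $0^n$ in polynomial time with oracle $T$, by wiring in a prefix of $\chi_T$.

For words of the same length, write $u\sim u'$ if they are equal or code circuits for the same Boolean function. Let $c(u)$ be the lexicographically least word equivalent to $u$. The function $c$ is computable in polynomial space. When the length $s$ is understood, we identify words with the integers $0,\dots,2^s-1$. Note that $c(0)=0$.

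We use two standard facts.

* For a relation $\rho(D,y)$ in PSPACE, one can compute from $D$ and $0^k$, in polynomial time, a prenex quantified Boolean formula (QBF) with $k$ free variables that defines $\{y\in\{0,1\}^k:\rho(D,y)\}$. Conversely, QBFs can be evaluated in polynomial space [17].
* If a graph has vertices of polynomial length and an edge relation in PSPACE, its distances are computable in polynomial space [12]. Hence the lexicographically first shortest path between two vertices can be traversed in polynomial space.

## III. PRELIMINARIES: NETWORKS WITH PRESCRIBED WEIGHTS

We use the model of [2], [13]. The state starts at zero and evolves by
$$\mathbf x(t+1)=\sigma\big(\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t)+\mathbf b\big),\qquad \sigma(y)=\min(1,\max(0,y)),$$
with $\sigma$ applied coordinatewise. The weights are the entries of $\mathbf A,\mathbf B,\mathbf b$.

The input word arrives on a binary data line, and a binary validation line marks its length. An output validation neuron remains $0$ until the answer is ready and then equals $1$. At that moment an output data neuron holds the answer, $0$ or $1$. The class $\mathcal N(W)$ consists of the languages decided in this way, in polynomial time, with weights in $\mathbb Q\cup W$. We omit braces for finite $W$.

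Rational networks simulate Turing machines with polynomial overhead [14]. They store a stack $\beta_1\beta_2\cdots$ as the number $\delta_4(\beta)=\sum_t(2\beta_t+1)4^{-t}$.

Distances in $\mathbb R^k$ are taken in the maximum norm. An *$m$-approximation* of $w\in\mathbb R^k$ is a vector $z\in\mathbb Z^k$ with $\|2^mw-z\|<1$. For $m'<m$, rounding $2^{m'-m}z$ to a nearest integer vector gives an $m'$-approximation.

*Definition 3.1:* A *reader* is a polynomial-time machine $M$ with output in $\{0,1\}$, together with a polynomial $p$ with natural coefficients. It is *consistent at $w$* if, for each word $x$, the value $M(x,z)$ is the same for all $p(|x|)$-approximations $z$ of $w$. These values then define a language $M^w$.

*Lemma 3.2:* The points at which a reader is inconsistent form an open set. If $M$ is consistent at every point of a connected set $C$, then $M^w$ is the same for all $w\in C$.

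*Proof:* The points that have a given $z$ as an $m$-approximation form an open set. This proves the first claim. It also shows that $w\mapsto M^w(x)$ is locally constant on $C$, for each $x$. ∎

*Lemma 3.3:* A language is in $\mathcal N(W)$ if and only if it equals $M^w$ for some finite tuple $w$ from $W\cup\{0\}$ and some reader $M$ consistent at $w$.

*Proof:* The forward direction is the truncation argument of [13]. Simulate the network with weights known to within $2^{-m}$, rounding activations to $m$ bits. Since $\sigma$ is 1-Lipschitz and activations lie in $[0,1]$, the errors satisfy $\epsilon_{t+1}\le K(\epsilon_t+2^{-m})$ for a constant $K$. A value of $m$ linear in the running time keeps all errors below $1/4$. Rounding then recovers the binary outputs, whichever approximation was supplied.

For the converse, let $w=(w_1,\dots,w_k)$. A network can form $(w_i-\lfloor w_i\rfloor)/2$ as an activation. After adjusting the reader, we may therefore assume that $0\le w_i<1/2$ and $m=p(|x|)\ge1$.

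Put $d=2k+1$. The network has $d$ modules and a rational controller. The controller supplies $x$ and binary timing signals, and receives nothing from the modules. A signal $g$ gates a value $y\in[0,1]$ through $\sigma(y+g-1)$.

For each $i$, module $e\in\{0,\dots,d-1\}$ starts from $y=y_0=w_i+e2^{-m}/d$ and repeats $m$ times
$$\beta:=\sigma\big(2^{m+d}(2y-1)\big),\qquad y:=\sigma(2y-\beta),$$
pushing each $\beta$ onto a stack. It obtains $2^{-m}$ by halving, and it obtains $\beta$ from $\sigma(2y-1)$ by $m+d$ applications of $t\mapsto\sigma(2t)$.

The values $\beta$ are the successive binary digits of $y_0$ unless $2y-1\in[0,2^{-m-d})$ in some round. The first such round forces the fractional part of $2^my_0=2^mw_i+e/d$ to be less than $2^{-d}<1/d$. For each $i$, this can happen for only one $e$. Thus at least $k+1$ modules obtain all the integers $\lfloor 2^mw_i+e/d\rfloor$ exactly, and these integers form an $m$-approximation of $w$.

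Each module runs its own copy of a rational network for $M$ and retains its output $o_e\in[0,1]$. After polynomially many steps, at least $k+1$ of the outputs equal $M^w(x)$. Therefore $\sigma(\sum_e o_e-k)=M^w(x)$, and the controller releases this value as the answer. ∎

Prefixes of $\chi_T$ and approximations of $\delta_4(\chi_T)$ can be computed from each other in polynomial time. Hence, in agreement with [2, Theorem 5.2],
$$\mathcal N(\delta_4(\chi_{T_1}),\dots,\delta_4(\chi_{T_k}))=\mathrm P(T_1\oplus\dots\oplus T_k),\tag{1}$$
where $\oplus$ interleaves characteristic sequences.

## IV. SETS OF WEIGHTS AND PAIRS OF TALLY ORACLES

A single tally oracle may reveal more than $W$ does. Two oracles can be chosen so that they have no such surplus in common. The proof adapts the method of [16].

*Lemma 4.1:* For every countable $W$ there are tally sets $T_1,T_2$ with $\mathcal N(W)=\mathrm P(T_1)\cap\mathrm P(T_2)$.

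*Proof:* By Lemma 3.3 we may assume that $W=\{w_0,w_1,\dots\}\subseteq[0,1)$, with repetitions allowed. A *table* $\xi$ has entries $\xi(i,m)\in\{0,\dots,2^m\}$. An entry is *correct* if it is an $m$-approximation of $w_i$. We identify $\xi$ with the tally set of the words $0^{\langle i,m,b\rangle}$ such that bit $b$ of $\xi(i,m)$ is $1$. Here $\langle\cdot\rangle$ is a standard polynomial tupling function, at least as large as its arguments.

We build two tables $T_1,T_2$, fixing finitely many entries at each stage. At stage $k$, a table is *admissible for $T_e$* if it agrees with the entries of $T_e$ fixed so far and all its other entries in rows $i\le k$ are correct. Consider the $k$th pair $(M_1,M_2)$ of polynomially clocked oracle machines. If they disagree on some input for some tables admissible for $T_1$ and $T_2$, respectively, fix the entries consulted in those two computations. Otherwise do nothing. After all stages, give correct values to the remaining entries.

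The final tables are admissible at every stage. Each row has only finitely many incorrect entries, so Lemma 3.3 gives $\mathcal N(W)\subseteq\mathrm P(T_1)\cap\mathrm P(T_2)$.

Conversely, suppose that the machines of the $k$th pair both decide $L$, with oracles $T_1$ and $T_2$. Then no disagreement was available at stage $k$. Comparing with $T_2$, we see that $M_1$ decides $L$ with every table that was admissible for $T_1$ at that stage.

Let $m$ bound the running time of $M_1$ on $x$. Given any $m$-approximation of $(w_0,\dots,w_k)$, a reader can answer all queries according to one such table. It uses the finitely many fixed entries, approximations obtained by rounding in rows $i\le k$, and zero elsewhere. Hence $L\in\mathcal N(W)$. ∎

## V. TRACKS IN THE UNIT SQUARE

To reverse Lemma 4.1, we need connected sets whose points carry circuits for a given language. Each of the two oracles must also be able to locate a point near the set. The oracles may supply different circuits for the same function, and neither need be able to compute $c$.

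We therefore give each circuit a position that is easy to find, and join the positions of equivalent circuits by a path. These paths are computed in polynomial space. Lemma 5.2 will make their contents readable in polynomial time.

*Definition 5.1:* Divide $[0,1]^2$ into a grid of $G\times G$ closed squares. A *track* is a sequence of distinct squares, with consecutive ones sharing a side, that starts in the leftmost column and ends in the rightmost column. Each square of a track has an *entry side* and a different *exit side*. The first square is entered from the left, and the last is exited to the right. A *block* is a nonempty interval $B$ of a track together with a natural number, its *depth*. The union of its squares is denoted by $\overline B$.

The set $\overline B$ is compact and connected. Paths in a grid always move between squares that share a side.

*Lemma 5.2:* For a closed prenex QBF $\Theta$ with $q$ quantifiers, a $3^q\times3^q$ board can be colored red and blue as follows. If $\Theta$ is true, a red path joins the left and right sides. If $\Theta$ is false, a blue path joins the top and bottom. Each color is computable in polynomial time from $\Theta$ and the coordinates.

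*Proof:* For $q=0$, use red if $\Theta$ is true and blue otherwise. For $q>0$, let $\Theta_0,\Theta_1$ be the results of fixing the first variable. According to the first quantifier, use
$$\forall:\ \begin{matrix}\mathsf b&\mathsf b&\mathsf b\\ \Theta_0&\mathsf r&\Theta_1\\ \mathsf b&\mathsf b&\mathsf b\end{matrix}\qquad\qquad \exists:\ \begin{matrix}\mathsf r&\Theta_0&\mathsf r\\ \mathsf r&\mathsf b&\mathsf r\\ \mathsf r&\Theta_1&\mathsf r\end{matrix}$$
where $\mathsf r$ and $\mathsf b$ are solid red and blue boards. By induction, one of the three rows carries a red crossing if $\Theta$ is true, and one of the three columns carries a blue crossing if it is false. To compute a color, follow the ternary digits of the coordinates. This needs at most one evaluation of the quantifier-free part. ∎

*Theorem 5.3:* There are integers $s_0,\kappa\ge2$ and tracks $\Gamma_0,\Gamma_1,\dots$ on successively finer $G_j\times G_j$ grids, where $G_0=1$ and
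$$s_j=s_{j-1}^{\kappa},\qquad 2^{s_{j-1}}\le G_j\le2^{s_j}\qquad(j\ge1),$$
with the following structure. Each $\Gamma_j$ has a family of blocks, which includes each of its single squares with depth $j$. For $j\ge1$, each block $B$ of $\Gamma_{j-1}$ and each word $a$ of length $s_{j-1}$ determine a block $B[a]$ of $\Gamma_j$ of the same depth. There are also functions $\lambda_j$ and $\tau_j$, and the following hold.

1) *Nesting.* $\overline{B[a]}\subseteq\overline B$. If $B'\subseteq B$ and $B'$ is at least as deep as $B$, then $B'[a]\subseteq B[a]$.

2) *Spread.* Every square of $B$ contains two squares of $B[a]$ whose projections on each axis are disjoint.

3) *Access.* For every square $Q$ of $B$ and every word $u$ of length $s_{j-1}$, $\tau_j(Q,u)$ is a square of $B[c(u)]$. If $B$ has depth less than $\nu(j)$, then $B[a]$ does not depend on $a$.

4) *Reading.* Suppose that $B$ has depth at least $\nu(j)$, and let $a'$ be any word of length $s_j$. If a square $Y$ of the $j$th grid is at distance less than $1/(7G_j)$ from $\overline{B[a][a']}$, then $\lambda_j(Y)\sim a$.

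5) *Efficiency.* $G_j$, $\lambda_j$, and $\tau_j$ are computable in time polynomial in $s_j$, uniformly in $j$.

*Proof:* The track $\Gamma_0$ is the unit square, with one block of depth $0$. All depths in $\Gamma_j$ will be at most $j$, and we maintain the following invariant.

$(*)$ If two blocks share a square and the first is at least as deep as the second, then the first is contained in the second.

We also maintain a *description* $D_j$, a word whose length defines $s_j$. It contains $j$ and $G_j$ in binary, some padding, and QBFs for two relations: "$Q$ is the $t$th square of $\Gamma_j$" and "the interval from $t$ to $t'$ is a block of depth $\ell$." Fix any such $D_0$.

Given $D_{j-1}$, put $s=s_{j-1}$, $N=2^s$, and $i=\nu(j)$. We subdivide the squares of the old grid into *tiles*, the tiles into *cells*, and the cells into *pixels*. The pixels form the $j$th grid.

*Step 1: Routes.* Cut every square into $7\times7$ tiles, with coordinates $(x,y)\in\{-3,\dots,3\}^2$. In a square of $\Gamma_{j-1}$, let $E$ and $E'$ be the middle tiles on the entry and exit sides. Since these sides differ, there is a sign $\eta$ such that $E$ lies in the half $\eta y\ge0$ and $E'$ in the half $\eta y\le0$. Take $\eta=1$ when possible.

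The *route* starts at $E$, takes one step inward, takes one vertical step to the row $y=\eta$, and follows that row to $(-1,\eta)$. It continues through
$$(-1,0),\quad(0,0),\quad(1,0),\quad(1,-\eta).$$
It reaches $E'$ along the row $y=-\eta$ by the corresponding steps in reverse order.

No tile is repeated. The only boundary tiles used are $E$ and $E'$, and both are crossed straight. The central tile is always crossed from left to right.

*Step 2: Lanes and terminals.* Put $R=4N^2$, and cut every tile into cells with coordinates in $\{-R,\dots,R\}^2$. For each integer $a$ with $|a|\le N$ we define a path of cells along the routes, called *lane $a$*.

In a noncentral tile of a route, rotate coordinates so that the tile is entered from the left. If it is crossed straight, lane $a$ is the row $y=2a$. For a left turn or a right turn, respectively, lane $a$ is
$$(-R,2a)\to(-2a,2a)\to(-2a,R),\qquad (-R,2a)\to(2a,2a)\to(2a,-R).$$
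Thus it stays at signed distance $2a$ to the left of the center line.

For the central tile, define
$$h(x)=\max_{0\le u<N}\ \max\big\{0,\ 2c(u)-\operatorname{dist}(x,\{4Nu,4Nu+1\})\big\}.$$
Then $|h(x+1)-h(x)|\le1$ and $0\le h<2N$. Also $h(x)=0$ for $|x|\ge R$, and $h(4Nu)=h(4Nu+1)=2c(u)$. In column $x$, lane $a$ enters at height $2a-h(x)$ and leaves at height $2a-h(x+1)$, using one or two cells.

The lanes stay within the tiles, are pairwise disjoint, and match across the sides of consecutive tiles. In every square of the old grid, call the cell $(4Nu,0)$ of the central tile *terminal $u$*. In a square of $\Gamma_{j-1}$, this cell belongs to lane $c(u)$, which crosses it horizontally.

*Step 3: Folding.* Call the maximal intervals among the blocks of depth at least $i$ *units*. Single squares have depth $j-1\ge i$, so by $(*)$ the units partition $\Gamma_{j-1}$. Again by $(*)$, each block of depth less than $i$ is a union of units.

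Over the first unit, traverse lane $-N$ forward, lane $-N+1$ backward, and so on, ending with lane $N$ forward. Join consecutive lanes through the one cell between their ends. Such a cell is a *link*. It lies in a boundary tile, so it is not a terminal. Over the second unit do the same with the lanes in the order $N,\dots,-N$, and keep alternating.

The result is a track of cells. Every side through which it enters or leaves a cell is a side of a lane cell, and we label the side with the number of that lane. This is unambiguous, because the lane changes only through a link.

*Step 4: Colors.* Steps 1–3 can be carried out in space polynomial in $s$. Indeed, coordinates have $O(s)$ bits, and $h$ and the sequence of units can be found by exhaustive search. We can therefore compute from $D_{j-1}$, in polynomial time, a prenex QBF $\Psi(\gamma,a)$ stating that cell $\gamma$ belongs to lane $a$. Let $q$ be its number of quantifiers.

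Cut every cell into *boards* with coordinates in $\{-2N-1,\dots,2N+1\}^2$, and cut each board into $3^q\times3^q$ pixels. We define the color $\lambda_j$ of each pixel, an integer in $[-N,N]$. Every pixel of terminal $u$ has color $u$. In any other cell $\gamma$, the boards are colored as follows.

* A board in row $2a$ and an odd column has color $a$ throughout.
* A board in column $2b$ and an odd row has color $b$ throughout.
* The board in row $2a$ and column $2b$ is colored by Lemma 5.2 for $\Psi(\gamma,a)$, with $a$ for red and $b$ for blue.
* The other boards have color $0$.

These colors are computable in polynomial time from $D_{j-1}$, without evaluating $\Psi$.

The *$a$-ports* of a cell are four pixels on its boundary: the middle pixels at the two ends of board row $2a$ and of board column $2a$. In a nonterminal cell they have color $a$. The $a$-ports of two adjacent cells on their common side are adjacent.

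Suppose that a nonterminal cell $\gamma$ belongs to lane $a$. Since $\Psi(\gamma,a)$ is true, color $a$ crosses every board of row $2a$ horizontally. Since $\Psi(\gamma,b)$ is false for $b\ne a$, color $a$ crosses every board of column $2a$ outside row $2a$ vertically. The board common to this row and this column has color $a$ throughout, as do their boards in odd positions. Hence the four $a$-ports are connected within $\gamma$ by pixels of color $a$.

*Step 5: The new track.* Replace each cell of the track of Step 3 by a path of pixels inside it. The path joins the ports on the entry and exit sides that are named by the labels of those sides.

* In a nonterminal cell of lane $a$, take the lexicographically first shortest path of color $a$.
* In a link, take the lexicographically first shortest path, regardless of color.
* In a terminal, move along the entry side to the middle row of pixels, cross on that row, and move along the exit side to the port.

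These paths form the track $\Gamma_j$. Define $\tau_j(Q,u)$ to be the central pixel of terminal $u$ in $Q$. Its coordinates are computable in polynomial time.

We record one consequence.

$(**)$ If $0\le a<N$ and a pixel $X$ of $\Gamma_j$ lies in a cell of lane $a$, then $X$ and its neighbors along $\Gamma_j$ have colors equivalent to $a$.

For pixels of the track in lane $a$, the color is either $a$ or the number $u$ of a terminal with $c(u)=a$. Any other neighbor of $X$ is an $a$-port of a link, and has color $a$.

*Step 6: The new blocks.* Let $B$ be an old block and let $|a|\le N$. If $B$ has depth less than $i$, let $B[a]$ consist of all pixels of $\Gamma_j$ inside $\overline B$. This is an interval, because $B$ is a union of consecutive units. If $B$ has depth at least $i$, take only those pixels that lie in cells of lane $a$. This is an interval, because $B$ is an interval of one unit. The new blocks are the $B[a]$, with the depth of $B$, and the single pixels of $\Gamma_j$, with depth $j$.

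Property 1) is immediate. To check $(*)$, suppose that $B'[a']$ and $B[a]$ share a pixel, with $B'$ at least as deep as $B$. Then $B'$ and $B$ share a square, so $B'\subseteq B$. If $B$ has depth less than $i$, the required inclusion follows at once. Otherwise the lanes are disjoint, so $a'=a$ and 1) applies. The new single pixels satisfy $(*)$ trivially.

Over every square of $B$, the block $B[a]$ passes through the tiles $(-1,\eta)$ and $(1,-\eta)$. This gives 2). Property 3) holds because lane $c(u)$ contains terminal $u$ and $\Gamma_j$ passes through its central pixel.

For 4), every point of $\overline{B[a][a']}$ lies in a tile of the route drawn, at the next level, in some square $X$ of $B[a]$. Such tiles have side $1/(7G_j)$, and the only boundary tiles on the route are $E$ and $E'$. A grid square at distance less than $1/(7G_j)$ from the route is therefore $X$ or a neighbor of $X$ along $\Gamma_j$. Now apply $(**)$.

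*Step 7: The new description.* The track $\Gamma_j$ can be traversed in space polynomial in $s$, by Section II. A counter then identifies its $t$th pixel. Whether an interval is a block of a given depth can be tested by running through all $B$, $a$, and $t$. Thus one polynomial-time algorithm, independent of $j$, computes $D_j$ from $D_{j-1}$.

Choose $\kappa\ge2$ so that the output of this algorithm has length at most $s^\kappa$ for all $s\ge2$, and pad the output to that length. Then $D_0,\dots,D_j$ can all be computed in time polynomial in $s_j$, which gives 5). Finally, $G_j\ge N$ by construction, and $G_j\le2^{s_j}$ because $G_j$ is written in $D_j$. ∎

## VI. EQUIVALENCE OF COUNTABLY MANY WEIGHTS AND TWO WEIGHTS

We can now prove the main theorem.

*Theorem 6.1:* For a class $\mathcal C$ of languages, the following are equivalent.

1) $\mathcal C=\mathcal N(W)$ for some countable $W\subseteq\mathbb R$.

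2) $\mathcal C=\mathrm P(T_1)\cap\mathrm P(T_2)$ for some tally sets $T_1,T_2$.

3) $\mathcal C=\mathcal N(v_1,v_2)$ for some $v_1,v_2\in[0,1]$ with $\mathcal N(v_1)=\mathcal N(v_2)=\mathrm P$.

*Proof:* Clearly 3) implies 1), and Lemma 4.1 shows that 1) implies 2). Assume 2), and enumerate $\mathcal C$ as $L_0,L_1,\dots$. For each $i$, choose $d_i\ge1$ so that each of the two oracles allows one to compute, in polynomial time, a code of length at most $(n+2)^{d_i}$ for an $n$-circuit for $L_i$.

For $j\ge1$ and $i=\nu(j)$, let $n_j$ be the largest $n\ge0$ with $(n+2)^{d_i}\le s_{j-1}$. Let $a_j$ be the least word of length $s_{j-1}$ that codes an $n_j$-circuit for $L_i$. If no such $n$ exists, put $a_j=0$. For each fixed $i$, either oracle allows one to compute a word $u_j$ with $c(u_j)=a_j$ in time polynomial in $s_j$, for all $j$ with $\nu(j)=i$.

Let $Q$ be a square of $\Gamma_\ell$, regarded as a block $B_\ell$ of depth $\ell$. Define
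$$B_j=B_{j-1}[a_j]\quad(j>\ell),\qquad C(Q)=\bigcap_{j\ge\ell}\overline{B_j}.$$
We need four properties of these sets.

*Lemma 6.2:*

a) $C(Q)$ is nonempty, compact, and connected. If $Q'$ is a square of some $B_j$, then $C(Q')\subseteq C(Q)\cap Q'$.

b) The projection of $C(Q)$ on each axis is an interval of positive length.

c) If $v\in C(Q)$ and $i\le\ell$, then $L_i\in\mathcal N(v_1,v_2)$.

d) With either oracle, one can compute from $0^m$, in polynomial time, an $m$-approximation of some point of $C(Q)$. The point may depend on $m$.

*Proof:* a) The set is a decreasing intersection of nonempty compact connected sets. The inclusion follows by applying Nesting at each level after $j$.

b) By Spread, two squares of $B_{\ell+1}$ have disjoint projections on each axis. By a), both meet the connected set $C(Q)$.

c) On input $x$, take the least $j>\ell$ with $\nu(j)=i$ and $s_{j-1}\ge(|x|+2)^{d_i}$. Successive indices with $\nu(j)=i$ differ by the constant $2^{i+1}$, and $s_j=s_{j-1}^\kappa$. Hence $s_j$ is bounded by a polynomial in $|x|$.

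Let $z$ be an $m$-approximation of $v$, where $m\ge s_j+3$ is polynomial in $|x|$. The point $2^{-m}z$ lies in $[0,1]^2$ and is at distance less than $1/(7G_j)$ from $v$. Choose a square $Y$ of the $j$th grid that contains it. Since $v\in\overline{B_{j-1}[a_j][a_{j+1}]}$ and the depth is $\ell\ge\nu(j)$, Reading gives $\lambda_j(Y)\sim a_j$. Thus $\lambda_j(Y)$ codes an $n_j$-circuit for $L_i$, and $n_j\ge|x|$. Evaluating this circuit decides $x$. We have described a reader consistent at $v$, and Lemma 3.3 applies.

d) Put $Q_\ell=Q$ and $Q_j=\tau_j(Q_{j-1},u_j)$. When $\nu(j)\le\ell$, use the oracle to compute $u_j$ with $c(u_j)=a_j$. This involves only the algorithms for $L_0,\dots,L_\ell$. When $\nu(j)>\ell$, take $u_j=0$. In both cases Access gives $Q_j\in B_j$.

Stop at the least $j>\ell$ with $s_{j-1}>m$. Then $s_j$ is polynomial in $m$. The square $Q_j$ has side at most $2^{-m-1}$, and it meets $C(Q)$ by a). Multiplying its center by $2^m$ and rounding gives the required approximation. ∎

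We return to the theorem. Enumerate all readers for points of the plane as $M_0,M_1,\dots$. We choose squares $Q^0,Q^1,\dots$ from tracks of strictly increasing levels, starting with the unit square. Given $Q^k$, let $B_j$ be the blocks that define $C(Q^k)$.

* Suppose that $M_k$ is inconsistent at some $y\in C(Q^k)$. By Lemma 3.2, for large $j$ it is inconsistent throughout any square of $B_j$ that contains $y$. Let $Q^{k+1}$ be such a square.
* Otherwise, let $Q^{k+1}$ be any square of the block at the next level.

By Lemma 6.2a), the sets $C(Q^k)$ decrease and have a common point $v=(v_1,v_2)$. By c), every $L_i$ is in $\mathcal N(v_1,v_2)$.

Conversely, let $L\in\mathcal N(v_1,v_2)$, and write $L=M_k^v$ by Lemma 3.3. As $M_k$ is consistent at $v$, the second case occurred at stage $k$. By Lemma 3.2, $M_k^y=L$ for every $y\in C(Q^k)$. With either oracle, we can now decide $L$ in polynomial time by running $M_k$ on the approximation provided by d). Hence $L\in\mathrm P(T_1)\cap\mathrm P(T_2)$.

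Finally, if $L\in\mathcal N(v_1)$, we may choose $M_k$ so that it ignores the second coordinate. By b), some point of $C(Q^k)$ has a rational first coordinate. Running $M_k$ on approximations of that rational shows that $L\in\mathrm P$. The same argument applies to $v_2$. ∎

*Corollary 6.3:* Each of the classes
$$\mathrm{P/poly}\cap\mathrm{REC},\qquad \mathrm{P/poly}\cap\mathrm{EXP},\qquad\mathrm{P/poly}\cap\mathrm{PSPACE},\qquad\mathrm{BPP}$$
equals $\mathcal N(v_1,v_2)$ for some reals with $\mathcal N(v_1)=\mathcal N(v_2)=\mathrm P$.

*Proof:* Let $\mathcal D$ be REC, EXP, or PSPACE, and let $W$ consist of the numbers $\delta_4(\chi_T)$ for tally $T\in\mathcal D$. This set is countable, and (1) gives $\mathcal N(W)\subseteq\mathrm{P/poly}\cap\mathcal D$. For the converse we argue as in [2, Cor. 5.4]. Given $L\in\mathrm{P/poly}\cap\mathcal D$, let a tally set list the bits of the least codes, of a suitable polynomial length, of $n$-circuits for $L$. Exhaustive search puts this set in $\mathcal D$, and $L$ reduces to it.

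For BPP we verify condition 2) by the random-pair argument of [1], [3], [9], applied to tally sets. Choose $\chi_T$ by fair coin tosses. For $L\in\mathrm{BPP}$, reduce the error on inputs of length $n$ to $4^{-n}$ and use $\chi_T$ as the coins. By the Borel–Cantelli lemma, almost surely only finitely many inputs are decided wrongly. Thus $\mathrm{BPP}\subseteq\mathrm P(T)$ almost surely.

If a fixed $L$ belongs to $\mathrm P(T)$ with positive probability, then some clocked machine decides $L$ with positive probability. By Lebesgue density, it does so with conditional probability above $2/3$ given some finite prefix of $\chi_T$. Tossing coins for the remaining bits shows that $L\in\mathrm{BPP}$. Since $\mathrm P(T_1)$ is countable, independent random $T_1,T_2$ almost surely satisfy $\mathrm P(T_1)\cap\mathrm P(T_2)=\mathrm{BPP}$. ∎

## VII. ONE WEIGHT AND THE HIERARCHY THEOREM

On the line, every connected set with more than one point contains a rational. This restricts what one weight can generate.

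Let $M$ be a reader for one real, and put $m=p(|x|)$. If $M(x,z)\ne M(x,z+1)$, call the open interval $(z2^{-m},(z+1)2^{-m})$ a *gap for $x$*. The reader is inconsistent exactly on the union of its gaps.

*Lemma 7.1:* For every real $r$, either $\mathcal N(r)=\mathrm P$ or $r$ is recursive in some language of $\mathcal N(r)$. In particular, $\mathcal N(r)\ne\mathrm{P/poly}\cap\mathrm{REC}$.

*Proof:* Suppose that $M^r\notin\mathrm P$. Let $A$ be the set of pairs $\langle x,z\rangle$ that define a gap to the left of $r$. No gap contains $r$. So, given any $p(|x|)$-approximation $z'$ of $r$, the gap defined by $\langle x,z\rangle$ is to the left of $r$ exactly when $z'>z$. Hence $A\in\mathcal N(r)$.

There are gaps arbitrarily close to $r$ on both sides. Otherwise $M$ would be consistent on an interval containing both $r$ and a rational, and Lemma 3.2 would give $M^r\in\mathrm P$. With oracle $A$, we can therefore search for a gap on each side of $r$ such that the two are within any prescribed distance of each other. This computes $r$.

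Now suppose that $\mathcal N(r)\subseteq\mathrm{REC}$. Then either $\mathcal N(r)=\mathrm P$ or $r$ has a recursive binary expansion. In both cases $\mathcal N(r)\subseteq\mathrm P(T)$ for a recursive tally set $T$. Diagonalizing against the clocked machines with oracle $T$ gives a recursive tally set outside $\mathrm P(T)$. ∎

Even so, an arbitrary weight can generate a class that no weight $\delta_4(\chi_T)$ generates.

*Lemma 7.2:* There is a real $r$ such that $\mathcal N(r)$ has no complete language under polynomial-time Turing reductions.

*Proof:* Put $m_1=4$ and $m_{k+1}=2^{m_k}$. A *$k$-interval with bit $b$* is an interval
$$2^{-m_k}\Big[z+\frac{1+4b}{8},\ z+\frac{3+4b}{8}\Big],\qquad z\in\mathbb Z,\ b\in\{0,1\}.$$
Any two such intervals are nested or disjoint. Every closed interval of length at least $2\cdot2^{-m_k}$ contains $k$-intervals with both bits. In particular, every $(k-1)$-interval does.

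For a $k$-interval $J$, let $F(J)$ consist of the points of $J$ that lie in some $k'$-interval for every $k'>k$ with $\nu(k')\le k$. This set is nonempty and compact. If an interval $J'$ of higher level meets $F(J)$, then $F(J')\subseteq F(J)$.

Starting from any 1-interval, we pass at each stage from the current interval $J$ to such a $J'$. Let $r$ be the common point of the resulting sets $F(J)$, and put
$$A_i=\{0^{m_k}:\nu(k)=i\text{ and $r$ lies in a $k$-interval with bit }1\}.$$
For each $i$, the point $r$ lies in a $k$-interval for all but finitely many $k$ with $\nu(k)=i$. Any $(m_k+3)$-approximation of $r$ then determines the bit. Hence $A_i\in\mathcal N(r)$. We dovetail two kinds of stages.

*A stage for a reader $M$.* If $M$ is inconsistent at a point of $F(J)$, pass to an interval of large odd level that contains this point and on which $M$ is inconsistent throughout. Otherwise $M$ *survives*. In that case record $F_M=F(J)$ and an integer $i_M$ greater than the level of $J$, and pass to any interval of the next level inside $J$.

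*A later stage for a surviving $M$ and a clocked oracle machine $M'$.* Choose $k$ with $\nu(k)=i_M$ so large that $k-1$ exceeds the current level, and that every possible query $x$ of $M'$ on input $0^{m_k}$ satisfies $p(|x|)\le m_{k+1}-2$. Descend from $J$ through nested intervals of all levels to a $(k-1)$-interval $J'$.

The definition of $F_M$ imposes nothing at level $k$. Hence $F_M$ meets every closed subinterval of $J'$ of length $2\cdot2^{-m_{k+1}}$. A gap for a possible query is at least twice this long and misses $F_M$, so no such gap is contained in $J'$.

If $M$ answered a query differently at two points of $F_M\cap J'$, a gap for that query would lie between them. Therefore $M'$ with oracle $M^y$ gives the same answer $b$ on $0^{m_k}$ for all $y\in F_M\cap J'$. Pass to a $k$-interval inside $J'$ with bit $1-b$.

Every language of $\mathcal N(r)$ is $M^r$ for a surviving reader $M$. The stages of the second kind ensure that $A_{i_M}\notin\mathrm P(M^r)$. ∎

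Let $\mathbf T$ be the family of the classes $\mathrm P(T)$ with $T$ tally. Let $\mathbf W_k$ be the family of the classes $\mathcal N(W)$ with $|W|\le k$, and let $\mathbf W_\omega$ be the corresponding family for countable $W$.

*Theorem 7.3 (Hierarchy Theorem):*
$$\mathbf T\subsetneq\mathbf W_1\subsetneq\mathbf W_2=\mathbf W_3=\dots=\mathbf W_\omega .$$

*Proof:* Equation (1) gives the first inclusion. It is proper by Lemma 7.2, since $T$ is complete for $\mathrm P(T)$. The class $\mathrm{P/poly}\cap\mathrm{REC}$ belongs to $\mathbf W_2$ by Corollary 6.3, and not to $\mathbf W_1$ by Lemma 7.1. The equalities follow from Theorem 6.1. ∎

The number of irrational weights thus affects which polynomial-time classes can be generated, but only up to two, as long as the set of weights is countable. We leave open an exact description of $\mathbf W_1$, and in particular whether it contains BPP.

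## REFERENCES

[1] K. Ambos-Spies, "Randomness, relativizations, and polynomial reducibilities," in *Proc. Structure in Complexity Theory*, LNCS 223, 1986.

[2] J. L. Balcázar, R. Gavaldà, and H. T. Siegelmann, "Computational power of neural networks: A characterization in terms of Kolmogorov complexity," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[3] C. H. Bennett and J. Gill, "Relative to a random oracle $A$, $\mathrm P^A\ne\mathrm{NP}^A\ne\text{co-NP}^A$ with probability 1," *SIAM J. Comput.*, vol. 10, 1981.

[4] R. H. Bing, "A homogeneous indecomposable plane continuum," *Duke Math. J.*, vol. 15, 1948.

[5] J. Cabessa and Y. Strozecki, "Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks," arXiv:2309.17032.

[6] S. Jeffery and S. Kimmel, "Quantum algorithms for graph connectivity and formula evaluation," *Quantum*, vol. 1, art. 26, 2017.

[7] T. Kihara, "On a metric generalization of the tt-degrees and effective dimension theory," arXiv:1803.03753.

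[8] K.-I. Ko, "Reducibilities on real numbers," *Theoret. Comput. Sci.*, vol. 31, 1984.

[9] S. A. Kurtz, "A note on randomized polynomial time," *SIAM J. Comput.*, vol. 16, 1987.

[10] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, 2021.

[11] J. S. Miller, "Degrees of unsolvability of continuous functions," *J. Symbolic Logic*, vol. 69, 2004.

[12] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.

[13] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks," *Theoret. Comput. Sci.*, vol. 131, 1994.

[14] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[15] J. Šíma, "Stronger separation of analog neuron hierarchy by deterministic context-free languages," arXiv:2102.01633.

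[16] C. Spector, "On degrees of recursive unsolvability," *Ann. of Math.*, vol. 64, 1956.

[17] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. 5th ACM Symp. Theory of Computing*, 1973.
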